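# Committee Election in Proportion to Data: Sybil Resistance for Decentralized Federated Learning When Samples Cannot Be Amplified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serverless federated learning hands aggregation to a committee elected from the clients, and relies on the clients' data to keep attackers out. We study how well this can work when identities are free. Among $N$ identities, $n$ are honest. The others belong to an adversary that owns $s$ genuine datasets and must submit before seeing the honest submissions. Honest behavior earns it the share $s/(n+s)$. We give two general conditions under which it can be held close to that share.

First, let the committee know the data distribution. For every finite Bayesian data model and $s=O(n)$, we prove that the adversary can secure a substantially larger share only if samples can be amplified into a list containing more samples. This is impossible when, with high probability, each further dataset adds a large multiple of $\log(eN/n)$ nats of information.

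Second, let the committee hold as little as one genuine dataset. Suppose that a stable validation statistic separates $k$ genuine submissions from any $k$ forged ones by a sufficient margin, for some $k$ suitably below $n$. We give a mechanism that admits almost all honest clients and fewer than $k$ forged identities. For datasets of independent items with bounded likelihood ratios, a sufficient drop in the learning curve supplies the statistic. Convergence for smooth strongly convex losses follows, up to a heterogeneity floor independent of $N$. The results are information-theoretic, and the mechanisms are not computationally efficient.

## 1 Introduction

Federated learning (FL) trains a shared model on data held by many clients. When no server is trusted, a committee of clients can take its place. The safety of training then depends on how the committee is chosen.

Che et al. [1] proposed CMFL, in which the sitting committee scores each candidate against its own gradients and elects the candidates of middle rank. Their premise is that data can make an election more honest than a lottery. Their convergence theorem does not model Byzantine clients, so the premise is left unproved. It matters most in an open network, where identities are cheap [3] and a lottery is useless. In that setting the middle-rank rule also fails: a large enough majority of identical submissions fills the middle of the ranking.

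An attacker in an open network may still be short of data. Mozaffari et al. [4] describe one that compromises a few clients, fits a generative model to their data, and uses it to operate many fake clients. Such an attacker can always obtain its share of the data by behaving honestly. The question is whether an election can prevent it from obtaining more, whatever it computes.

In this paper, we connect that question to sample amplification [13], the task of turning a sample into a larger one that looks genuine. Throughout, submissions are sealed, and the adversary is computationally unbounded. The contributions are as follows.

- **A reduction for every finite data model.** For a committee that knows the data distribution, the honest clients can be given weight about $n/m$, unless $n+s$ samples can be turned into a list of length $N$ containing $m$ samples (Theorem 1). An information-growth condition rules this out and, for $s=O(n)$, gives nearly the optimal weight $n/(n+s)$ (Theorem 2). No geometry or similarity between clients is assumed.
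- **A mechanism that needs one trusted record.** Given a stable validation statistic with a sufficient margin, a committee with an honest majority, even of size one, admits almost all honest clients and fewer than $k$ forged ones (Theorem 3). The required margin grows only as $\sqrt{\log N}$.
- **A learning-curve criterion and a convergence guarantee.** For records of independent items with bounded likelihood ratios, such a statistic exists whenever the learning curve drops enough (Corollary 1). For smooth strongly convex losses with bounded heterogeneity, training then converges to a neighborhood whose size does not depend on $N$ (Theorem 4).

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 presents the mechanism, Section 5 the results, and Section 6 examples. Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

Robust aggregation rules [5], [6] assume that most identities are honest, and committee frameworks [1], [2] need an honest majority of seats. FoolsGold [7] penalizes mutually similar updates, and FLTrust [8] weights updates by their agreement with a trusted dataset. Neither bounds the attacker's weight by its share of the data. Tertulino et al. [9] find experimentally that content-based defenses fail when the attacker controls both the number and the content of its identities. Burnat and Davidson [10] show that exact Shapley attribution over reported identities conflicts with false-name-proofness.

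Semi-verified and list-decodable learning [11], [12] estimate parameters when most points are adversarial. They need not exclude forged points that look harmless. An election must limit these too, because a harmless submission can win a seat for a malicious client.

The closest theory is sample amplification, due to Axelrod et al. [13], [14]. Its lower bounds compare what can be learned from samples of different sizes, and we use this idea in Theorem 2 and Corollary 1. Its verifier accepts or rejects the forger's output as a whole. A committee instead receives that output mixed with unlabeled honest submissions, and must still find the honest ones. Theorems 1 and 3 bridge this gap.

Several tools are borrowed. Lemma 1 follows the minimax proof of the hard-core lemma [16]. Lemma 2 is inspired by stochastic domination of point processes [17]. The calibration step combines minimum-distance selection [18] with multiplicative weights [19]. Scoring datasets by pointwise mutual information appears in peer prediction [15]. The optimization argument for Theorem 4 is standard [6].

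## 3 Background

### 3.1 Data Model

A *record* is what a client presents at enrollment, for example a local dataset or a quantized gradient. A data model consists of a finite set $\mathcal X$ of records, a prior $\pi$ of full support on a finite set of parameters, and laws $P_\theta$ on $\mathcal X$. Public knowledge is included in $\pi$.

Nature draws $\theta\sim\pi$. Records are *genuine* if, given $\theta$, they are independent with law $P_\theta$. Since $P_\theta$ may be a mixture over client types, clients may differ in local distribution and dataset size. We write $\pi(\theta\mid u)$ for the posterior given genuine records $u$, and $P(v\mid u)$ for the predictive probability of further records $v$. Logarithms are natural.

### 3.2 Problem Formulation

Each of $n$ honest clients submits one genuine record. The adversary holds $s$ further genuine records $Z$ and applies any randomized map to obtain $M$ submissions $Y$. We call all of these *forged*. The $N=n+M$ submissions are shuffled into $U=(U_1,\dots,U_N)$, and $H$ denotes the set of honest positions.

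An *election rule* outputs a probability vector $p$ on the identities, from which seats are drawn. Its honest weight is $p(H)=\sum_{j\in H}p_j$. Rules may depend on the model and on $n,s,N$. We consider two kinds of committee.

- An **informed** committee sees $U$ and $\theta$.
- An **uninformed** committee sees $U$ and its members' $C$ records, where $1\le C\le N$. A strict majority of these are additional genuine records. The rest are arbitrary.

Sealed submission is essential, since otherwise the adversary can copy honest records. Corruptions are static. We assume that a committee with an honest majority executes the prescribed rule and tosses fair coins after the submissions are sealed. Multiparty computation provides this over private channels with broadcast [20].

## 4 Committee Mechanism based on Data

This section describes the mechanism for an uninformed committee. Its inputs are $\gamma\in(0,1)$ and an *audit*
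$$\Phi:\mathcal X^k\times\mathcal X^a\to\mathbb R,\qquad k,a\ge1 .$$
One may think of $\Phi(u,v)$ as the loss, on $a$ validation records $v$, of a model trained on $k$ records $u$. Put
$$r=k+a,\qquad g=\lceil\gamma n/8\rceil,\qquad h=\lceil(1-\gamma)n\rceil,\qquad \varepsilon=108\sqrt{(\log N)/\gamma}.$$

### 4.1 Framework

Each identity is independently placed in $S_1$ with probability $\gamma/4$, in $S_2$ with probability $\gamma/4$, and otherwise in the pool $S_0$. The committee uses $S_1$ and $S_2$ to learn how a genuine record affects the audit. It then admits blocks of pool identities that affect the audit in the same way. If $|S_1|<g$ or $S_2$ is empty, it admits nobody.

### 4.2 Committee Mechanism

#### 4.2.1 Calibration

Let $J$ be an $r$-tuple of distinct pool identities and $i$ one of its slots. Define $\psi_{J,i}(x)$ to be $\Phi(U_J)$ with the record in slot $i$ replaced by $x$. Let $\Psi$ be the family of these functions. Algorithm 1 estimates all the means $\bar\psi=\mathbb E_{X\sim P_\theta}\psi(X)$.

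**Algorithm 1 (Calibration).**

1. A *candidate* is a $g$-subset $c$ of $S_1$. Let $v_c(\psi)$ be the average of $\psi$ over its records. For each unordered pair $c,c'$, fix $\psi_{cc'}\in\Psi$ maximizing $|v_c(\psi)-v_{c'}(\psi)|$. Say that $c$ *beats* $c'$ on $x$ if $|v_c(\psi)-\psi(x)|<|v_{c'}(\psi)-\psi(x)|$ for $\psi=\psi_{cc'}$.
2. Give the candidates equal weights summing to one. Process the records $x_1,x_2,\dots$ of $S_2$ in order. At step $t$, let $w_t$ be the current normalized weights, and multiply by $N^3$ the weight of each member of
$$E_t=\big\{c:\ w_t\{c':c\text{ does not beat }c'\text{ on }x_t\}\le N^{-4}\big\}.$$
3. Form a list by drawing $N^5$ candidates independently from each $w_t$. Let $\Psi'$ consist of the functions $\psi_{cc'}$ with $c,c'$ in the list.
4. For $\psi\in\Psi'$, let $y(\psi)$ be the median of $\psi$ over the committee's records. Choose $\hat c$ in the list minimizing $\max_{\psi\in\Psi'}|v_c(\psi)-y(\psi)|$. Output $\hat\psi=v_{\hat c}(\psi)$ for all $\psi\in\Psi$.

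#### 4.2.2 Scoring System

A *path* $\omega$ is a sequence of $r$-tuples $J^0,\dots,J^l$ with $1\le l\le g$, in which $J^t$ arises from $J^{t-1}$ by replacing the entry in slot $i_t$. The slots $i_1,\dots,i_l$ are distinct, and the $r+l$ identities involved are distinct members of $S_0$. The path *removes* the entries of $J^0$ in these slots. Its score is
$$\widehat S(\omega)=\sum_{t=1}^l\Big(\Phi(U_{J^{t-1}})-\hat\psi_{J^{t-1},i_t}\Big).$$
Each term compares a removed record with an average genuine record in the same context.

#### 4.2.3 Selection Strategy

A *block* is a $g$-subset of $S_0$. It is *accepted* if every path that removes only members of the block has $|\widehat S(\omega)|\le2g\varepsilon$. The *roster* $\mathcal R$ is the union of a maximal family of disjoint accepted blocks.

#### 4.2.4 Election Strategy

The roster is computed once. In every later round, $C$ seats are drawn independently and uniformly from $\mathcal R$.

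### 4.3 Training Algorithm

In round $t$, every member of $\mathcal R$ reports a gradient at $\mathbf w^t$. Byzantine reports are arbitrary and may depend on the honest reports. The committee selects the $h$ reports of least empirical variance and takes a step of size $1/L$ against their mean, where $L$ is the smoothness constant.

## 5 Theoretical Analysis

### 5.1 Assumptions

Theorems 1 and 2 use none of the following assumptions.

**Assumption 1 (Stability).** Fix any $\theta$ and any values of all but one argument of $\Phi$. The resulting function $\psi$ satisfies $\mathbb E\,e^{t(\psi(X)-\bar\psi)}\le e^{t^2/2}$ for $X\sim P_\theta$ and all real $t$.

**Assumption 2 (Margin).** Let $X^k$ and $V$ consist of $k$ and $a$ fresh genuine records. With probability at least $1-\eta$, every $k$-tuple $Y_J$ of the adversary's submissions with distinct indices satisfies
$$\Phi(Y_J,V)\ge\Phi(X^k,V)+D .$$

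**Assumption 3 (Losses).** The average $F$ of the $n$ honest losses $F_i$ is $L$-smooth and $\mu$-strongly convex, with minimum $F^*$. For all $\mathbf w$,
$$\tfrac1n\textstyle\sum_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2 .$$

Assumption 2 concerns a comparison in which the genuine records are already identified. The mechanism is not told which records these are.

### 5.2 Definitions

**Definition 1 (List Amplification).** Consider joint laws of $(\theta,Z,Y,G)$ such that:

- $Z$ consists of $j$ genuine records;
- $Y\in\mathcal X^N$ is obtained from $Z$ by a randomized map;
- $G$ consists of $m$ genuine records, coupled in any way with $(Z,Y)$.

Let $\alpha(j,m,N)$ be the supremum of the probability that $G$ is a sub-multiset of $Y$.

The amplifier need not know which entries of its list form $G$.

**Definition 2 (Information).** Let $\imath(\theta;u)=\log\big(\pi(\theta\mid u)/\pi(\theta)\big)$. Write $\imath_j$ for this random variable when $u$ consists of $j$ genuine records.

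### 5.3 Results and Analysis

**Theorem 1 (Election or Amplification).** *Consider any finite data model. Let $m\ge n>144$ and $\beta=(n-12\sqrt n)/m$. There is an informed rule such that, against every adversary,*
$$\Pr[\,p(H)\ge\beta\,]\ \ge\ 1-4\,\alpha(n+s,m,N)^{\beta/4}.$$

**Theorem 2 (Weight in Proportion to Data).** *In the setting of Theorem 1, let $m\le N$ and $\eta\in(0,1)$. Suppose that some function $\tau$ satisfies*
$$\Pr[\imath_{n+s}>\tau(\theta)]\le\eta,\qquad \Pr\Big[\imath_m<\tau(\theta)+\log\tbinom Nm+\log\tfrac1\eta\Big]\le\eta. \tag{1}$$
*Then $\alpha(n+s,m,N)\le3\eta$. Hence an informed rule achieves $p(H)\ge\beta$ with probability at least $1-4(3\eta)^{\beta/4}$ against every adversary.*

**Effect of the number of identities.** Fix $\gamma$ and take $m=\lceil(1+\gamma)(n+s)\rceil$. Apart from the term $\log(1/\eta)$, condition (1) asks each additional record to contribute $O(\gamma^{-1}\log(eN/n))$ nats. If it holds with $s=O(n)$, $n\to\infty$ and $\eta\to0$, then
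$$p(H)\ge(1-\gamma)\frac n{n+s}$$
with probability tending to one. Thus an honest majority of the data, by any fixed margin, gives an honest majority of the weight when $\gamma$ is small.

The following elementary bounds show the limits of any rule.

**Proposition 1 (Limits).** *For every rule, informed or not, the following hold.*

*(a) Suppose a randomized map turns $s$ genuine records into $k\le M$ records whose joint law with $\theta$ is within total variation $\delta$ of genuine. Then some adversary forces $\mathbb E\,p(H)\le n/(n+k)+\delta$. In particular, it can force $\mathbb E\,p(H)\le n/(n+s)$ whenever $M\ge s$.*

*(b) If $P_\theta\le KQ$ for all $\theta$ and some law $Q$, then an adversary with no data forces $\mathbb E\,p(H)\le nK/(M+1)$.*

So amplification yields a Sybil attack, and an attack that defeats every informed rule yields list amplification. We now turn to committees that do not know $\theta$.

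**Theorem 3 (One Trusted Record).** *Let $k+a\le(1-\gamma)n$. Suppose Assumptions 1 and 2 hold with*
$$D\ge1300\,n\sqrt{(\log N)/\gamma}.$$
*For any uninformed committee, including $C=1$, the roster satisfies*
$$|\mathcal R\cap H|\ge(1-\gamma)n,\qquad|\mathcal R\setminus H|<k, \tag{2}$$
*except with probability at most $\delta_0=\eta+6/N+3e^{-\gamma n/32}$.*

For a large class of models, the audit can be the Bayesian validation loss. Define the learning curve on genuine records by
$$\lambda_\theta(j)=\mathbb E\big[-\log P(X_{j+1}\mid X_1,\dots,X_j)\ \big|\ \theta\big].$$

**Corollary 1 (Learning-Curve Criterion).** *Suppose each record consists of $b$ items that are independent given $\theta$. Suppose that changing $\theta$ changes the probability of any item value by a factor at most $e^B$, where $B>0$. Let $s<k$ and $k+a\le(1-\gamma)n$. Assume that, with probability at least $1-\eta$ over $\theta$,*
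$$\sum_{j=0}^{a-1}\big[\lambda_\theta(s+j)-\lambda_\theta(k+j)\big]\ \ge\ 1302\,nB\sqrt{\frac{b\log N}{\gamma}}+n\log N. \tag{3}$$
*Then one audit achieves (2) against every adversary, except with probability at most $\eta+8/N+3e^{-\gamma n/32}$.*

With $k=s+\lceil\gamma n\rceil$, the forged fraction of the roster is at most $s/(n+s)+\gamma$. By Proposition 1(a), the term $s/(n+s)$ cannot be improved. The corollary allows any prior. For example, it covers classification with a fixed input distribution and label probabilities bounded away from zero, for any finite class of classifiers.

**Theorem 4 (Convergence).** *Assume the hypotheses of Theorem 3 and Assumption 3. Except with probability at most*
$$\delta_0+T\exp\Big(-2C\big(\tfrac12-\tfrac k{k+h}\big)^2\Big),$$
*all $T$ elected committees have an honest majority, and*
$$F(\mathbf w^T)-F^*\le\Big(1-\frac\mu L\Big)^T\big(F(\mathbf w^0)-F^*\big)+\frac{2\zeta^2}\mu\cdot\frac{k+\gamma n}{h-k}.$$

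### 5.4 Complexity Analysis

Enrollment needs one record from each identity. The mechanism of Section 4 takes $N^{O(n)}$ operations and audit evaluations, and the subset search in training is also exponential. The informed rule is obtained from a finite minimax problem, and we give no efficient construction of it. The committee sees the records unless the rule is evaluated by secure computation.

## 6 Examples

### 6.1 Random Tables

Let $\theta$ be a uniformly random function from $[d]$ to $[q]$. A record is $(x,\theta(x))$ with $x$ uniform. Then $\imath_j$ equals $\log q$ times the number of distinct inputs. If $d\ge m^2/\eta$, condition (1) holds with $\tau=(n+s)\log q$ as soon as
$$(m-n-s)\log q\ge m\log(eN/m)+\log(1/\eta).$$
Proposition 1(b) gives $\mathbb E\,p(H)\le nq/(M+1)$. So information of order $\log(N/n)$ per record cannot in general be dispensed with.

### 6.2 Noisy Labels

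Let $\theta$ be uniform on $\{0,1\}^d$, with $d=nb$. An item is a uniform $x\in[d]$ together with the bit $\theta_x$, flipped with probability $1/4$. Thus $B=\log3$. Let $\gamma n\ge2$, $s\le(1-4\gamma)n$, $a=\lceil\gamma n\rceil$ and $k=s+a$.

By symmetry, the expected loss on one item after $t$ items is $\log d+\mathbb E f(\mathrm{Bin}(t,1/d))$ for every $\theta$. Here $f(i)$ is the entropy of a noisy copy of a fair bit, given $i$ other copies. It is nonincreasing, and $f(0)-f(1)>0.03$. For $t+ab\le d$, the loss therefore drops between $t$ and $t+ab$ by at least
$$0.03\big[(1-1/d)^t-(1-1/d)^{t+ab}\big]\ge0.03\,\gamma/4 .$$
The left side of (3) is thus at least $\gamma^2nb/140$. Hence $b\ge K_0\gamma^{-5}\log N$ suffices, for an absolute constant $K_0$.

Conversely, if $b\le\log(M/n)$, Proposition 1(b) with $K=(3/2)^b$ gives $\mathbb E\,p(H)\le\sqrt{n/M}$. For fixed $\gamma$, large $n$ and $M\ge n^2$, the number of examples needed per client is therefore $\Theta(\log N)$.

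### 6.3 Power-Law Learning Curves

In Corollary 1, let the items be identically distributed, let $s\ge1$, and choose the other parameters as in Section 6.2. Suppose the expected loss per item after $t\ge1$ items is $\ell_\theta+At^{-\sigma}$, with $A>0$ and $0<\sigma<1/2$. The left side of (3) is then at least $A\sigma\gamma^2(nb)^{1-\sigma}$. So (3) holds once
$$b\ge K_1\,(n^{2\sigma}\log N)^{1/(1-2\sigma)},$$
where $K_1$ depends only on $A,\sigma,B,\gamma$.

## 7 Conclusion

With sealed submissions, data can serve as the scarce resource in a committee election. For an informed committee, this holds in every finite model whose samples cannot be list-amplified. For a committee with one genuine record, it holds whenever a stable audit with a sufficient margin exists.

We have not removed the stability assumption for uninformed committees, and it can fail when clients fall into very different types. Removing it, and finding efficient rules, remain open problems.

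## Appendix A: Proofs for Informed Committees

### A.1 Definitions and Lemmas

Let $\varphi$ be the minimum, over informed rules, of the worst-case probability that $p(H)<\beta$. A vector $p$ matters only through the family $\{H:p(H)\ge\beta\}$, so this is the value of a finite zero-sum game. We may assume $\varphi>0$. Note that $0<\beta<1$. Let $\mathbf G$ be the joint law of $\theta$ and $m$ genuine records.

**Lemma 1 (Hard Core).** *There are an adversary, inducing a law $\mathbf P$ of $(\theta,H,U)$, and another law $\mathbf Q$ such that:*

1. *$\mathbf Q\le\mathbf P/\varphi$;*
2. *$\mathbf Q(j\in H\mid\theta,U)\le\beta$ for every $j$;*
3. *$\mathbf Q$ is invariant under permutations of the identities.*

**Lemma 2 (Thinning).** *Under $\mathbf Q$, using extra randomness, one can define $G\in\mathcal X^m$ that is a sub-multiset of $U$ with probability at least $3/4$ and satisfies*
$$\mathrm{KL}\big(\mathrm{law}(\theta,G)\,\|\,\mathbf G\big)\le\beta^{-1}\log(1/\varphi).$$

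### A.2 Proof of the Lemmas

*Proof of Lemma 1.* By the minimax theorem, there is one randomized adversary against which every rule fails with probability at least $\varphi$. Let $\mathbf P$ be its law, and put
$$f(\theta,u)=\min_p\mathbf P\big(p(H)<\beta\mid\theta,u\big).$$
Then $\mathbb E f\ge\varphi$.

Fix $(\theta,u)$, and take expectations under the posterior law of $H$. Consider the compact convex set of functions $w(H)\in[0,1]$ with $\mathbb E w=f$. For each $p$, some such $w$ is supported on $\{p(H)<\beta\}$, so that $\mathbb E[w\,p(H)]\le\beta f$. This expression is bilinear in $(w,p)$. By minimax, a single $w$ satisfies the inequality for all $p$. Taking point masses gives
$$\mathbb E[w\,1_{j\in H}]\le\beta\,\mathbb E w\quad\text{for all }j.$$

Choose such a $w$ for every $(\theta,u)$, and normalize $w\mathbf P$ to obtain $\mathbf Q$. Properties 1 and 2 follow. Both are systems of linear inequalities in $\mathbf Q$, and $\mathbf P$ is permutation invariant. Averaging over permutations therefore preserves them and gives property 3. ∎

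*Proof of Lemma 2.* Reveal the submissions in order, and define
$$h_j=\mathbf Q(j\in H\mid\theta,U_{<j}),\qquad q_j=\mathbf Q(j\in H\mid\theta,U_{\le j}).$$
Property 2 gives $q_j\le\beta$. Keep $U_j$ with probability $q_j/\beta$, using a fresh coin. Let $G$ be the first $m$ kept records, padded with fresh draws from $P_\theta$ if there are fewer than $m$.

Let $Q_j$ be the law of $U_j$ under $\mathbf Q$, given $\theta$, $U_{<j}$ and the event $j\in H$. By Bayes' rule, given $\theta$, $U_{<j}$ and the earlier coins,
$$\Pr[\,j\text{ is kept and }U_j=x\,]=\frac{h_j}\beta\,Q_j(x). \tag{4}$$

*Relative entropy.* We may view each step as first deciding whether to keep and then drawing $U_j$. Compare this process with one in which $\theta\sim\pi$ and every kept value is drawn from $P_\theta$. All other transition laws are unchanged, and are defined arbitrarily at null histories. In the comparison process $(\theta,G)$ has law $\mathbf G$. The chain rule, data processing and (4) give
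$$\mathrm{KL}\big(\mathrm{law}(\theta,G)\|\mathbf G\big)\le\mathrm{KL}(\mathbf Q_\theta\|\pi)+\frac1\beta\sum_j\mathbb E\big[h_j\,\mathrm{KL}(Q_j\|P_\theta)\big],$$
where $\mathbf Q_\theta$ is the marginal law of $\theta$.

Now expand $\mathrm{KL}(\mathbf Q\|\mathbf P)$ in the order $\theta,H,U_1,\dots,U_N$. For $j\in H$, the conditional law of $U_j$ under $\mathbf P$ is $P_\theta$. Drop the terms for $H$ and for forged positions, and average over $H$ using convexity. This gives
$$\mathrm{KL}(\mathbf Q_\theta\|\pi)+\sum_j\mathbb E\big[h_j\,\mathrm{KL}(Q_j\|P_\theta)\big]\le\mathrm{KL}(\mathbf Q\|\mathbf P)\le\log(1/\varphi).$$
Since $\beta<1$, the claimed bound follows.

*Number of kept records.* Let $r_j=|H\cap\{j,\dots,N\}|/(N-j+1)$. By property 3, $h_j=\mathbb E[r_j\mid\theta,U_{<j}]$, and $H$ is a uniform $n$-subset. The hypergeometric variance bound and Jensen's inequality give
$$\sum_j\mathbb E\Big|h_j-\frac nN\Big|\le\sum_j\sqrt{\frac{n/N}{N-j+1}}\le2\sqrt n .$$
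Let $K$ be the number of kept records. By (4), $K-\sum_jh_j/\beta$ is a sum of martingale differences with total variance at most $n/\beta$. Hence
$$\mathbb E|K-n/\beta|\le3\sqrt n/\beta .$$
Since $n/\beta-m=12\sqrt n/\beta$, Markov's inequality gives $\Pr[K<m]\le1/4$. ∎

### A.3 Proof of Theorem 1

Let $\rho$ be the density of $\mathrm{law}(\theta,G)$ with respect to $\mathbf G$. Since $x\log(1/x)\le1$, the negative part of $\log\rho(\theta,G)$ has expectation at most one. Put
$$t=4\big(1+\beta^{-1}\log(1/\varphi)\big).$$
Lemma 2 and Markov's inequality give $\Pr[\rho>e^t]\le1/4$. So the event that $G\subseteq U$ and $\rho\le e^t$ has probability at least $1/2$.

Restrict the law of $(\theta,U,G)$ to this event and multiply it by $e^{-t}$. Call the resulting measure $\nu$. Its $(\theta,G)$-marginal is at most $\mathbf G$. Its $(\theta,U)$-marginal is at most that of $\mathbf P$, because $e^{-t}\le\varphi$.

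Both target laws have $\theta$-marginal $\pi$, so for each $\theta$ their leftover masses are equal. Coupling the leftovers independently given $\theta$ extends $\nu$ to a coupling of the two target laws. In this coupling $G$ is genuine, and $G\subseteq U$ with probability at least $e^{-t}/2$.

Under $\mathbf P$, the list $U$ is a randomized function of $n+s$ genuine records. Attach these records using their conditional law given $(\theta,U)$. Definition 1 now gives
$$\alpha(n+s,m,N)\ge\frac{e^{-t}}2=\frac{\varphi^{4/\beta}}{2e^4}.$$
The theorem follows because $(2e^4)^{\beta/4}<4$. ∎

### A.4 Proof of Theorem 2

Take any joint law allowed in Definition 1 with $j=n+s$. Set $\pi(\cdot\mid y)=0$ for tuples $y$ that cannot be genuine. Given $(Z,Y)$, the parameter has law $\pi(\cdot\mid Z)$. So for each fixed $m$-subset $J$ of positions,
$$\mathbb E\,\frac{\pi(\theta\mid Y_J)}{\pi(\theta\mid Z)}\le1 .$$
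By Markov's inequality and a union bound, with probability at least $1-\eta$ every $J$ satisfies
$$\imath(\theta;Y_J)<\imath(\theta;Z)+\log\tbinom Nm+\log\tfrac1\eta .$$
Outside the two exceptional events in (1), the right side is at most $\imath(\theta;G)$. The posterior does not depend on the order of the records, so $G$ is then not a sub-multiset of $Y$. Thus $\alpha\le3\eta$, and Theorem 1 applies. ∎

### A.5 Proof of Proposition 1

An informed rule can simulate genuine committee records, so it suffices to treat informed rules.

(a) The adversary submits the $k$ records and pads them with a constant. If they are exactly genuine, then given $\theta$, $U$ and the $n+k$ positions that are not padding, $H$ is a uniform $n$-subset of those positions. Hence $\mathbb E\,p(H)\le n/(n+k)$. The total variation error adds at most $\delta$.

(b) The adversary submits independent draws from $Q$. Draw $I$ from $p$, and write $\Pr_n$ for the experiment with $n$ honest identities out of $N$. The laws $\Pr_n(\cdot\mid j\in H)$ and $\Pr_{n-1}(\cdot\mid j\notin H)$ of $(\theta,U)$ differ only in whether $U_j$ is drawn from $P_\theta$ or from $Q$. Therefore
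$$\Pr\nolimits_n[I=j,\ j\in H]\le\frac{nK}N\Pr\nolimits_{n-1}[I=j\mid j\notin H]\le\frac{nK}{M+1}\Pr\nolimits_{n-1}[I=j].$$
Sum over $j$. ∎

## Appendix B: Proofs for Uninformed Committees

### B.1 Definitions and Lemmas

The hypotheses of Theorem 3 imply $N\ge n\ge3$. By Chernoff bounds, except with probability $3e^{-\gamma n/32}$, each of $S_1,S_2$ contains at least $g$ honest identities, and $S_0$ contains at least $(1-3\gamma/4)n$. In the two lemmas we condition on such a split, on $H$ and $\theta$, and on the forged submissions.

Let $S(\omega)$ be the score of a path computed with the true means $\bar\psi$ in place of $\hat\psi$.

**Lemma 3 (Calibration).** *With probability at least $1-5/N$, we have $|\hat\psi-\bar\psi|\le\varepsilon$ for all $\psi\in\Psi$.*

**Lemma 4 (Honest Paths).** *With probability at least $1-1/N$, every path that removes only honest identities has $|S(\omega)|\le g\varepsilon$.*

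### B.2 Proof of the Lemmas

*Proof of Lemma 3.* Condition also on the pool's records, which fixes $\Psi$. Write $\bar v=(\bar\psi)_{\psi\in\Psi}$, and use the maximum norm. Put $z=6\sqrt{(\log N)/\gamma}$. By Assumption 1, for each $\psi$ and a fresh genuine record $X$,
$$\Pr\big[|\psi(X)-\bar\psi|>z\big]\le2N^{-14}. \tag{5}$$

Fix a candidate $c^*$ consisting of honest identities. We have $|\Psi|\le N^{r+1}\le N^n$ and $gz^2/2\ge2n\log N$. A union bound gives $\|v_{c^*}-\bar v\|\le z$, except with probability $1/N$. Condition on records of $S_1$ for which this holds.

Call $c$ *near* if $\|v_c-v_{c^*}\|\le4z$, and *far* otherwise. By the triangle inequality and (5), $c^*$ beats any given far candidate on a fresh genuine record, except with probability $2N^{-14}$.

*At some honest step, $c^*\notin E_t$.* Of any two candidates, at least one does not beat the other. Drawing both independently from $w_t$ gives
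$$w_t(E_t)^2\le2N^{-4}w_t(E_t).$$
So $w_t(E_t)\le2N^{-4}$, whether $x_t$ is genuine or forged. Each step multiplies the total weight by at most $1+2/N$, and the final total is at most $e^2$. The initial weight of $c^*$ is at least $N^{-g}$. If $c^*$ belonged to $E_t$ at all honest steps, its final weight would be at least $N^{2g}>e^2$, which is impossible.

*The list contains a near candidate.* At an honest step, $x_t$ is independent of $w_t$. The expected $w_t$-mass of far candidates not beaten by $c^*$ is therefore at most $2N^{-14}$. Except with probability $4N^{-9}\le1/N$, this mass is at most $N^{-4}/2$ at every honest step. At an honest step with $c^*\notin E_t$, the near candidates then have mass at least $N^{-4}/2$. The list thus contains a near candidate $c_0$, except with probability $e^{-N/2}\le1/N$. It satisfies $\|v_{c_0}-\bar v\|\le5z$.

*Final choice.* The list is independent of the genuine committee records, and $|\Psi'|\le N^{12}$. By (5), except with probability $2/N$, all these records give values within $z$ of $\bar\psi$ for all $\psi\in\Psi'$. They form a strict majority, so the medians $y(\psi)$ are also within $z$.

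The objective in step 4 is then at most $6z$ at $c_0$, and hence at $\hat c$. Since $\psi_{\hat cc_0}\in\Psi'$, we get $\|v_{\hat c}-v_{c_0}\|\le12z$. Therefore $\|v_{\hat c}-\bar v\|\le17z\le\varepsilon$. ∎

*Proof of Lemma 4.* Fix such a path, and let $X_1,\dots,X_l$ be the removed records in order of removal. Condition on all other records. No removed identity returns, so the $t$-th term of $S(\omega)$ depends only on $X_t,\dots,X_l$. As a function of $X_t$, it is centered and satisfies Assumption 1.

Integrating out $X_1$, then $X_2$, and so on gives $\mathbb E e^{\xi S(\omega)}\le e^{\xi^2g/2}$ for all real $\xi$. Hence
$$\Pr[|S(\omega)|>g\varepsilon]\le2e^{-g\varepsilon^2/2}\le2N^{-6n}.$$
There are at most $N^{r+2g+1}\le N^{4n}$ paths, and a union bound completes the proof. ∎

### B.3 Proof of Theorem 3

Fix $r=k+a$ honest pool identities without looking at their records. Call the first $k$ records $X^k$ and the others $V$. Except with probability $\delta_0$, the split is as in Section B.1, both lemmas hold, and the inequality of Assumption 2 holds for $X^k$ and $V$. We work on this event. By Lemma 3, $|\widehat S(\omega)-S(\omega)|\le g\varepsilon$ for every path.

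*Honest identities are admitted.* By Lemma 4, every block of honest identities is accepted. By maximality, fewer than $g$ honest pool identities lie outside $\mathcal R$. Therefore
$$|\mathcal R\cap H|\ge(1-3\gamma/4)n-\gamma n/8\ge(1-\gamma)n .$$

*Few forged identities are admitted.* The reversal $\omega'$ of a path $\omega$ is also a path. Since $\psi_{J^{t-1},i_t}=\psi_{J^t,i_t}$, the means cancel and
$$\Phi(U_{J^0})-\Phi(U_{J^l})=S(\omega)-S(\omega'). \tag{6}$$

Suppose that $\mathcal R$ contains at least $k$ forged identities. Order its blocks, and take the shortest initial segment that contains $k$ of them. If this segment has $j$ blocks, then $(j-1)g<n+k$, so $jg\le3n$. Let $Y_J$ be the records of $k$ forged identities in the segment.

Transform $(Y_J,V)$ into $(X^k,V)$ in at most $j$ stages. Each stage replaces the chosen forged identities of one block by the honest identities assigned to their slots. Each stage is a path $\omega$.

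This path removes only members of an accepted block, so $|S(\omega)|\le3g\varepsilon$. Its reversal removes only honest identities, so $|S(\omega')|\le g\varepsilon$. Summing (6) over the stages gives
$$\Phi(Y_J,V)-\Phi(X^k,V)\le4jg\varepsilon\le12n\varepsilon=1296\,n\sqrt{(\log N)/\gamma}<D .$$
This contradicts Assumption 2. ∎

### B.4 Proof of Corollary 1

We use McDiarmid's inequality [21] in the following form. If changing one of $j$ independent arguments changes $f$ by at most $2B$, then $\mathbb E e^{t(f-\mathbb Ef)}\le e^{t^2jB^2/2}$ for all real $t$.

All the laws $P_\theta$ have the same support. Replace any submission outside it by a fixed record inside it. Fix a parameter $\theta_0$, and define
$$\Phi(u,v)=\frac1{B\sqrt b}\,\log\frac{P_{\theta_0}^{\otimes a}(v)}{P(v\mid u)} .$$

*Stability.* Changing one item multiplies the likelihood under $\theta$ by a factor $R(\theta)$, where $R(\theta)/R(\theta')\le e^{2B}$ for all $\theta,\theta'$. The fraction inside the logarithm is then multiplied by a ratio of two weighted averages of $R$. So its logarithm changes by at most $2B$. McDiarmid's inequality gives Assumption 1.

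*Margin.* For every tuple $J$,
$$B\sqrt b\,\big[\Phi(Y_J,V)-\Phi(X^k,V)\big]=\log\frac{P(V\mid Z)}{P(V\mid Y_J)}+\log\frac{P(V\mid X^k)}{P(V\mid Z)} .$$
Given $(Z,Y)$, the records $V$ have law $P(\cdot\mid Z)$. Hence $\mathbb E[P(V\mid Y_J)/P(V\mid Z)]\le1$. By Markov's inequality and a union bound, except with probability $1/N$, the first term is at least $-(k+1)\log N\ge-n\log N$ for all $J$.

By the chain rule, the mean of the second term given $\theta$ is the left side of (3). This term depends on at most $2nb$ independent items, each of which can change it by at most $2B$. It therefore falls more than $2B\sqrt{nb\log N}$ below its mean with probability at most $1/N$.

Together with (3), these bounds give Assumption 2 with $D=1300\,n\sqrt{(\log N)/\gamma}$ and error $\eta+2/N$. Apply Theorem 3. ∎

### B.5 Proof of Theorem 4

On the event (2), the forged fraction of the roster is at most $k/(k+h)<1/2$. Hoeffding's inequality and a union bound over rounds give the claim about honest majorities.

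For a finite family $A$ of vectors and a nonempty subfamily $O$, the decomposition of variance gives
$$\|\mathrm{mean}(O)-\mathrm{mean}(A)\|^2\le\frac{|A|-|O|}{|O|}\,\mathrm{Var}(A). \tag{7}$$

Let $A$ be the selected reports and $O$ the honest ones among them, so $|O|\ge h-k$. The roster contains $h$ honest clients, and their reports have variance at most $n\zeta^2/h$. Hence $\mathrm{Var}(A)\le n\zeta^2/h$.

Apply (7) to $O$ inside $A$, and to $O$ inside the family of all $n$ honest gradients. Since $kn/h\le k+\gamma n$, each squared distance is at most $\zeta^2(k+\gamma n)/(h-k)$. The error $e_t=\mathrm{mean}(A)-\nabla F(\mathbf w^t)$ therefore satisfies
$$\|e_t\|^2\le4\zeta^2\,\frac{k+\gamma n}{h-k}.$$

Smoothness gives
$$F(\mathbf w^{t+1})\le F(\mathbf w^t)-\frac{\|\nabla F(\mathbf w^t)\|^2}{2L}+\frac{\|e_t\|^2}{2L},$$
and strong convexity gives $\|\nabla F\|^2\ge2\mu(F-F^*)$. Iterating over $T$ rounds proves the stated bound. ∎
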